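# The Price of Accurate Resampling in Differentiable Particle Filters

Claude

*Autonomous unpublished manuscript*

*Abstract:* Differentiable particle filters replace resampling by a continuous map, so that the log-likelihood estimate can be differentiated pathwise. With $n$ particles, jittered resampling does this with a Wasserstein bias of order $n^{-1/2}$. We determine what such accuracy costs the gradient. Consider a bootstrap filter with $T$ observations in dimension $d\ge3$. Take any locally Lipschitz resampler that ignores particle labels, returns equal weights and has bias at most $\epsilon\le cn^{-1/d}$. For models with a minorized transition, a nondegenerate random transition Jacobian and informative observations, we prove that the gradient variance is at least $(c/n)(cn^{-1/d}/\epsilon)^{T-1}$. For smooth positive models on a cube, we construct a resampler that attains this rate up to logarithms when $\epsilon\le n^{-1/2}$. In models of both kinds, bias $n^{-1/2}$ is compatible with a mean square consistent gradient exactly when $T-1<2d/(d-2)$.

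*Key words and phrases:* Geometric rigidity; Lower bound; Reparametrization trick; Resampling; Sequential Monte Carlo.

## 1. Introduction

Gradient-based inference for a state space model needs the derivative of its log-likelihood $\ell(\theta)$. A particle filter provides an estimate $\hat\ell(\theta)$. With the random numbers held fixed, this estimate jumps whenever a resampled particle changes its ancestor. Differentiable particle filters remove the jumps by modifying the resampling step, and then use $\partial_\theta\hat\ell$ as the gradient.

Li et al. (2024) propose reparametrized resampling via jittering (RRJ), which samples from the weighted particles after smoothing them with a kernel of bandwidth $r$. Their Theorem 1 shows that $\hat\ell$ retains mean squared error (MSE) $O(1/n)$ when $r=O(1/\sqrt{dn})$. It says nothing about $\partial_\theta\hat\ell$. One may hope for a companion theorem on the gradient, perhaps with a better kernel, a better reparametrization or a different resampler.

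We show how far this hope can be realized. Consider bootstrap filters whose resamplers are locally Lipschitz, ignore labels, return equal weights and have Wasserstein bias at most $\epsilon\le n^{-1/2}$. For $d\ge3$ and models satisfying Assumptions A and B below, the best gradient MSE for small $\epsilon n^{1/d}$ is

$$\frac1n\left(\frac{n^{-1/d}}{\epsilon}\right)^{T-1},\tag{1.1}$$

up to constants and logarithmic factors. Every resampling step costs the ratio of the distance between particles to the bias. At $\epsilon=n^{-1/2}$, the MSE can vanish for at most six observations when $d=3$, and at most three when $d\ge6$. Under Assumption A, the gradient variance of Gaussian RRJ with $r=O(n^{-1/2})$ is at least of order $n^{-1}\exp(cn^{1-2/d})$ already for $T=2$.

One factor in (1.1) is easy to anticipate. An accurate resampler rarely places a particle between two ancestors, so it must cross the gap quickly. It is less clear why the factor should recur, since offspring might simply follow their fast ancestors at the next step. The main work of this paper is to prove that no accurate resampler can arrange this.

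Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the lower bound, and Section 5 gives the matching resampler. Section 6 presents examples and Section 7 discusses the limits of the results. The theorems are proved in the Supplementary Materials at the end.

## 2. Related work

Malik and Pitt (2011) construct continuous particle likelihoods for scalar states, and Lee (2008) studies tree-based multivariate versions. Later differentiable resamplers use neural networks (Zhu et al., 2020), optimal transport (Corenflos et al., 2021), diffusions (Andersson and Zhao, 2026) and relaxed systematic resampling (Cumlin and Chatterjee, 2026). Zhu et al. observe exploding gradients, and Cumlin and Chatterjee report a numerical tradeoff between gradient bias and variance.

The closest negative result is that of Younis and Sudderth (2023). They explain and demonstrate that the gradient obtained by inverting conditional distribution functions, as in RRJ, can have huge or infinite variance when mixture components are separated. Salmona et al. (2022) bound from below the Lipschitz constant of a map that generates a multimodal law. Shekhovtsov (2021) analyzes bias and variance for particular relaxations of a binary variable. We know of no earlier bound that covers a general class of resamplers and identifies the dependence on $n$, $d$, $\epsilon$ and $T$.

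Lemma 1 is a simple variant of the rigidity estimates for incompatible wells and conformal matrices (Chaudhuri and Müller, 2004; Faraco and Zhong, 2005). We use it to obtain a dictatorship statement reminiscent of topological social choice (Chichilnisky and Heal, 1983). Our control of particle clusters is the usual path counting of percolation theory.

Our resampler combines known ingredients. Its first stage is a flow in the manner of Moser (1965) and Lipman et al. (2023), related to diffusion resampling. Its second stage softens a race of Poisson clocks (Maddison et al., 2014), as the Gumbel-softmax does (Jang et al., 2017; Maddison et al., 2017). Li, Meng and Liu (2026) also use local mixtures that preserve the mean, with the aim of improving particle diversity.

## 3. Preliminaries

### 3.1 Notation

We write $\mathbb P$, $\mathbb E$ and $\mathbb V$ for probability, expectation and variance. A variance may be infinite. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and a dot denotes the total derivative in $\theta$. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or $\epsilon$.

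### 3.2 State space model

The state space $\mathcal X$ is $\mathbb R^d$ or a closed cube, and $\theta$ ranges over a bounded open interval $\Theta$. From a fixed $X^{(0)}=x^{(0)}$, the state evolves by

$$X^{(t)}=\Psi_t(X^{(t-1)},\xi^{(t)};\theta),\qquad t=1,\dots,T,$$

with independent noises whose laws are free of $\theta$. The map $\Psi_t(\cdot,\xi;\theta)$ sends $\mathbb R^d$ into $\mathcal X$, and $g_t(\cdot\mid x)$ is the transition density. The observations are fixed, and $f_t(x)=f_t(y^{(t)}\mid x;\theta)>0$ is the observation density. Both $\Psi_t$ and $f_t$ are $C^1$ in $(x,\theta)$, and the first derivatives of $\Psi_t$ are bounded.

### 3.3 Particle filters

A *differentiable resampler* is a measurable map $R(x,w,U)\in(\mathbb R^d)^n$ of particles $x\in\mathcal X^n$, positive normalized weights $w$ and a random seed $U$. For each seed it is locally Lipschitz in $(x,w)$. Its outputs may be arbitrarily dependent.

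We call $R$ *symmetric* if permuting the pairs $(x_i,w_i)$ leaves the law of this random map unchanged, up to relabeling the outputs. Gaussian RRJ is symmetric. Any resampler becomes symmetric if its inputs are shuffled first.

> **Algorithm 1: Differentiable bootstrap filter.**
> Set $\tilde X_i^{(0)}=x^{(0)}$. For $t=1,\dots,T$, with fresh noises and seeds:
> 1. Set $X_i^{(t)}=\Psi_t(\tilde X_i^{(t-1)},\xi_i^{(t)};\theta)$ and $W_i^{(t)}\propto f_t(X_i^{(t)})$.
> 2. If $t<T$, set $\tilde X^{(t)}=R(X^{(t)},W^{(t)},U^{(t)})$.
>
> Return $\hat\ell=\sum_t\log\{n^{-1}\sum_if_t(X_i^{(t)})\}$ and $\partial_\theta\hat\ell$.

Each $X^{(t)}$ has a density and is independent of $U^{(t)}$. By the theorems of Rademacher and Fubini, for almost every $\theta$ all steps are almost surely differentiable and the chain rule applies. Statements about gradients refer to such $\theta$.

For an integer $s\ge1$, define

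$$\operatorname{bias}_s(R)=\sup_{x,w,\phi}\Big|\mathbb E\frac1n\sum_j\phi\{R_j(x,w,U)\}-\sum_iw_i\phi(x_i)\Big|,\tag{3.2}$$

where $\phi$ is bounded and $|\nabla^k\phi|\le1$ for $1\le k\le s$. For $s=1$ we may equivalently use bounded 1-Lipschitz functions, and we call this the Wasserstein bias. For Gaussian RRJ it has order $r\sqrt d$. The bandwidth condition of Li et al. (2024) therefore says that $\operatorname{bias}_1=O(n^{-1/2})$.

## 4. A Lower Bound on the Gradient Variance

### 4.1 Statement

**Assumption A.** There are a closed ball $B$ in the interior of $\mathcal X$ and constants $\lambda,M>0$ such that the following hold for all $t$ and $\theta$.

- **(A1)** $f_t\le M$. On $B$ we have $f_t\ge\lambda$, $|\nabla f_t|\le M$ and $e^\top\nabla f_t\ge\lambda$, for some unit vector $e=e(t,\theta)$.
- **(A2)** $g_t\le M$, and $g_t(x'\mid x)\ge\lambda$ for all $x'\in B$ and all $x$.
- **(A3)** Put $X'=\Psi_t(x,\xi;\theta)$ and $\dot X'=\nabla_x\Psi_t\,v+\partial_\theta\Psi_t$. For $t\ge2$, $x\in B$ and all $u,v\in\mathbb R^d$,
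$$\mathbb V(u^\top\dot X'\mid X')\ge\lambda|u|^2(|v|^2-M)\quad\text{on }\{X'\in B\}.$$
For $t=1$, $x=x^{(0)}$ and $v=0$, the same variance is at least $\lambda|u|^2$.

The first two conditions ask for informative observations and a minorized transition. The third says that the new position does not reveal the new velocity. It holds, for example, when the state is occasionally hit by a random signed permutation (Section 6). It excludes purely additive noise.

**Theorem 1.** *Let $d\ge3$ and $s\ge1$, and suppose Assumption A holds. There are $c>0$ and $n_0$, depending only on $d,s,\lambda,M$ and the radius of $B$, with the following property. If $n\ge n_0$ and $R$ is a symmetric differentiable resampler with $\operatorname{bias}_s(R)\le\epsilon$, where $0<\epsilon\le cn^{-s/d}$, then for almost every $\theta$,*

$$\mathbb V(\partial_\theta\hat\ell)\ge\frac cn\left(\frac{c\,n^{-s/d}}{\epsilon}\right)^{T-1}.\tag{4.3}$$

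The bound holds in each such model separately, even for a resampler designed for that model. The constant does not depend on $T$. Smoother test functions only move the dimension at which trouble begins: when $\epsilon=n^{-1/2}$, the base in (4.3) diverges for every $d>2s$.

**Corollary 1.** *Let $d\ge3$, suppose Assumption A holds, and let $n$ be large. For RRJ with kernel $\mathcal N(0,r^2I)$ and $r\le cn^{-1/d}$, and for almost every $\theta$,*

$$\mathbb V(\partial_\theta\hat\ell)\ge\frac cn\exp\{c(T-1)n^{-2/d}r^{-2}\}.$$

*The same holds for every other symmetric, locally Lipschitz reparametrization of the jittered mixture.*

### 4.2 Why the loss recurs

We outline the argument of Sections S1–S3. Assign random signs $V_i$ to a fraction of the particles, and move particle $i$ by $V_i\zeta$, where $\zeta$ ranges over a plane. Suppose an output particle merely follows an ancestor most of the time. As a function of $\zeta$, it then has gradient close to $0$, $I$ or $-I$.

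These three matrices are conformal, and a planar map cannot switch between them cheaply. So the output must keep following the same motion over a macroscopic distance. But the weights change over that distance, and the resampler has to respect them.

The output must therefore also move, at an average rate of order one, through the empty space between particles. If it is found there with probability $m$, its mean squared speed is at least $c/m$. A Wasserstein bias $\epsilon$ allows only $m=O(\epsilon n^{1/d})$. Condition (A3) supplies fresh random velocities at every step, so these factors multiply.

## 5. A Resampler That Attains the Bound

### 5.1 Algorithm description

The idea is to jitter at a scale $h$ slightly above the distance between particles, and then retract the jittered point onto a nearby particle.

Take $\mathcal X=[0,1]^d$. Let $\kappa$ be the uniform density on $[-1,1]^d$ convolved with a smooth, compactly supported density that is even in each coordinate. Put $\kappa_\sigma=\sigma^{-d}\kappa(\cdot/\sigma)$ and

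$$k_\sigma(z,x)=\sum_{x^*}\kappa_\sigma(z-x^*),\qquad j_\sigma(z,x)=\sum_{x^*}\frac{z-x^*}{\sigma}\kappa_\sigma(z-x^*).$$

The sums run over the mirror images $x^*\in(\pm x_1,\dots,\pm x_d)+2\mathbb Z^d$, with multiplicity. Then $k_\sigma(\cdot,x)$ is a density on $\mathcal X$, and $k_1\equiv1$. Moreover $\partial_\sigma k_\sigma+\operatorname{div}_zj_\sigma=0$, and $j_\sigma$ is tangent to the boundary.

Let $K_1,K_2,K_3\ge1$ be large constants, and set $h=(K_1\log n/n)^{1/d}$. Write $\hat p_\sigma=\sum_iw_ik_\sigma(\cdot,x_i)$ and $\hat J_\sigma=\sum_iw_ij_\sigma(\cdot,x_i)$. We measure the roughness of the input by

$$Q=3\wedge\sup_{h\le\sigma\le1,\;z\in\mathcal X}\max\left\{\frac1{K_2\hat p_\sigma(z)},\ \frac{|\nabla\hat p_\sigma(z)|+|\nabla\hat J_\sigma(z)|}{K_2(1+h/\sigma^2)}\right\}.$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

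$$\gamma=\chi(Q),\qquad p_\sigma=\gamma+(1-\gamma)\hat p_\sigma,\qquad b_\sigma=\frac{(1-\gamma)\hat J_\sigma}{p_\sigma},\qquad\tau=\frac{\epsilon}{K_3(h+\gamma)}.$$

We call the input *regular* if $Q<1$. The safeguard $\gamma$ vanishes near regular inputs.

> **Algorithm 2: Jitter and retract.**
> Independently for $j=1,\dots,n$:
> 1. Draw $Z_1$ uniformly on $\mathcal X$. Solve $dZ_\sigma/d\sigma=b_\sigma(Z_\sigma)$ down to $\sigma=h$, and put $Z=Z_h$.
> 2. Put $q_i=w_i\{\gamma+(1-\gamma)k_h(Z,x_i)\}$ and $\pi_i=q_i/p_h(Z)$.
> 3. For each $i$, draw a unit-rate Poisson process and divide its arrival times by $\pi_i$. Merge these into times $\omega_0<\omega_1<\cdots$ with labels $I_0,I_1,\dots$
> 4. Put $a_l=\{1-(\omega_l-\omega_0)/\tau\}_+$ and return $\tilde X_j=\sum_la_lx_{I_l}\big/\sum_la_l$.

### 5.2 Error bounds

**Assumption B.** $\mathcal X$ is a cube. For $x\in\mathcal X$, the maps $\Psi_t$ and $f_t$ are $C^2$ in $(x,\theta)$ with uniformly bounded derivatives. On $\mathcal X$, both $f_t$ and $g_t(\cdot\mid x)$ take values in $[\lambda,M]$, and $g_t(\cdot\mid x)$ is $M$-Lipschitz.

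**Theorem 2.** *Let $d\ge2$, fix $T\ge2$, and suppose Assumption B holds. The constants $K_1,K_2,K_3$ can be chosen so that, for large $n$ and $0<\epsilon\le n^{-1/d}$, Algorithm 2 is a symmetric differentiable resampler with $\operatorname{bias}_1\le\epsilon$. With $\Lambda=n^{-1/d}(\log n)^3/\epsilon$, it satisfies, for almost every $\theta$,*

$$\mathbb E(\hat\ell-\ell)^2\le C\Big(\frac1n+\epsilon^2\Big),\qquad\mathbb E(\partial_\theta\hat\ell-\partial_\theta\ell)^2\le C\Lambda^{T-2}\Big(\frac\Lambda n+\epsilon^2\Big).\tag{5.4}$$

The two theorems together give the optimal rate.

**Corollary 2.** *Let $d\ge3$, fix $T\ge2$ and $a\ge1/2$, and suppose Assumptions A and B hold. Let $\mathcal R_n$ be the infimum of the gradient MSE, averaged over $\Theta$, among symmetric differentiable resamplers with $\operatorname{bias}_1\le n^{-a}$. For large $n$,*

$$c\,n^{-1+(T-1)(a-1/d)}\le\mathcal R_n\le C\,n^{-1+(T-1)(a-1/d)}(\log n)^{3(T-1)}.$$

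*For $a=1/2$, we have $\mathcal R_n\to0$ if and only if $T-1<2d/(d-2)$.*

## 6. Examples

### 6.1 A switching autoregression

Let $\Theta=(1/4,3/4)$ and $x^{(0)}\ne0$, and consider

$$X^{(t)}\mid X^{(t-1)},\Sigma_t\sim\mathcal N\{\theta\Sigma_t\tanh(X^{(t-1)}),I\},\qquad Y^{(t)}\mid X^{(t)}\sim\mathcal N\{\tanh(X^{(t)}),I\}.\tag{6.5}$$

Here $\tanh$ acts coordinatewise, and the $\Sigma_t$ are i.i.d. signed permutation matrices. Every such matrix has positive probability, although the identity may have probability $0.99$. We simulate the transition by drawing $\Sigma_t$ and adding Gaussian noise. This model satisfies conditions (i) and (ii) in Theorem 1 of Li et al. (2024).

To check Assumption A, take a point $x_*$ with $\tanh x_*\ne y^{(t)}$ for all $t\le T$. Then $\nabla f_t(x_*)\ne0$, so (A1) holds on a small ball $B$ around $x_*$. Condition (A2) holds because the means are bounded.

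For (A3), we have $\dot X'=\Sigma z$ with $z=\tanh x+\theta\operatorname{diag}(\operatorname{sech}^2x)v$. Given $X'\in B$, every value of $\Sigma$ has conditional probability bounded below. Choose $\Sigma$ so that it matches the entries of $z$ with those of $u$ in sign and in order of magnitude. Then $u^\top\Sigma z\ge|u||z|/d$, while $-\Sigma$ gives the opposite value. The conditional variance is thus at least $c|u|^2|z|^2$. Finally, $|z|^2\ge c|v|^2-d$ for $x\in B$, and $z=\tanh x^{(0)}\ne0$ at time one.

### 6.2 The same model on a cube

Now condition each Gaussian transition in (6.5) on $[-1,1]^d$, and simulate its coordinates by inversion. Choose $B$ inside the cube. The quantile function is smooth on $\mathbb R\times[0,1]$ as a function of the Gaussian mean and the uniform input, so Assumption B holds.

Its derivative in the mean is positive at interior points. Hence $\dot X'=D\Sigma z$, where $D$ is diagonal with entries bounded below on $\{X'\in B\}$. The same two choices of $\Sigma$ verify (A3). Both assumptions therefore hold, and we obtain Table 1.

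| Dimension $d$ | 2 | 3 | 4 or 5 | 6 or more |
|---|---|---|---|---|
| Largest $T$ | no limit | 6 | 4 | 3 |

Table 1: The largest fixed horizon at which a symmetric differentiable resampler with Wasserstein bias $n^{-1/2}$ can give a mean square consistent gradient in the model of Section 6.2.

## 7. Discussion

For the filters and models studied here, a gradient variance that vanishes at every fixed horizon requires a Wasserstein bias of at least $n^{-1/d-o(1)}$. Under Assumption B, bias $n^{-1/d}$ suffices, by Theorem 2. The distance between particles is thus the critical scale.

The lower bound concerns pathwise derivatives with equal output weights. It does not cover score estimators or estimators that pass derivatives through weights (Poyiadjis et al., 2011; Ścibior and Wood, 2021; Younis and Sudderth, 2023). Nor does it cover resamplers with memory. A scheme whose worst-case bias (3.2) is large may still estimate one particular likelihood well. Also, (4.3) is a statement about second moments, and we make no claim about convergence in probability.

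We have not proved the bound for purely additive noise, and we have shown its sharpness only for $s=1$ on a cube. Algorithm 2 serves to identify the optimal rate, and we have not studied its numerical cost.

## References

Andersson, J. R. and Zhao, Z. (2026). Diffusion differentiable resampling. *ICML*. arXiv:2512.10401.

Astala, K., Iwaniec, T. and Martin, G. (2009). *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press.

Chaudhuri, N. and Müller, S. (2004). Rigidity estimate for two incompatible wells. *Calc. Var. Partial Differential Equations*, 19:379–390.

Chichilnisky, G. and Heal, G. (1983). Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Econom. Theory*, 31:68–87.

Corenflos, A., Thornton, J., Deligiannidis, G. and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.

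Cumlin, F. and Chatterjee, S. (2026). Differentiable systematic resampling for variational sequential Monte Carlo. arXiv:2610.12094.

Faraco, D. and Zhong, X. (2005). Geometric rigidity of conformal matrices. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 4:557–585.

Jang, E., Gu, S. and Poole, B. (2017). Categorical reparameterization with Gumbel-softmax. *ICLR*.

Lee, A. (2008). *Towards smooth particle filters for likelihood estimation with multivariate latent variables*. Thesis, University of British Columbia.

Li, M., Meng, C. and Liu, J. S. (2026). Free-support Wasserstein resampling in sequential Monte Carlo. arXiv:2610.17924.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2024). Differentiable particle filters with smoothly jittered resampling. *Statistica Sinica*. doi:10.5705/ss.202022.0256.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.

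Maddison, C. J., Mnih, A. and Teh, Y. W. (2017). The concrete distribution. *ICLR*.

Maddison, C. J., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS*.

Malik, S. and Pitt, M. K. (2011). Particle filters for continuous likelihood evaluation and maximisation. *J. Econometrics*, 165:190–209.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294.

Poyiadjis, G., Doucet, A. and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98:65–80.

Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

Ścibior, A. and Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.

Shekhovtsov, A. (2021). Bias-variance tradeoffs in single-sample binary gradient estimators. *German Conference on Pattern Recognition*.

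Younis, A. and Sudderth, E. B. (2023). Differentiable and stable long-range tracking of multiple posterior modes. *NeurIPS*.

Zhu, M., Murphy, K. and Jonschkowski, R. (2020). Towards differentiable resampling. arXiv:2004.11938.

# Supplementary Materials

## S1. A rigidity lemma

Identify $\mathbb C=\mathbb R^2$ with the first two coordinates of $\mathbb R^d$. Let $\iota$ be the inclusion, and let $\mathbb D_a$ be the disc of radius $a$ about zero.

We use the following classical facts (Astala et al., 2009, Chapter 4). For bounded, compactly supported $g$, the Cauchy transform $\mathcal Cg=g*(\pi\zeta)^{-1}$ satisfies $\bar\partial\mathcal Cg=g$. Its derivative $\partial\mathcal Cg$ is the Beurling transform of $g$, and

$$\operatorname{Leb}\{|\partial\mathcal Cg|>a\}\le C\|g\|_1/a\qquad(a>0).\tag{S.1}$$

**Lemma 1.** *Let $H:\mathbb R^2\to\mathbb R^d$ be bounded and $S:\mathbb R^2\to\{-1,0,1\}$, both measurable. For $0<\rho\le1$ put*

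$$\mathfrak d=\rho^{-3}\int_{\mathbb D_1}\int_{\mathbb D_\rho}|H(\zeta+u)-H(\zeta)-S(\zeta)u|\,du\,d\zeta.$$

*There are $s_0\in\{-1,0,1\}$ and $a_0\in\mathbb R^d$ such that, with $C$ depending only on $d$,*

$$\int_{\mathbb D_{1/2}}\big(1\{S(\zeta)\ne s_0\}+|H(\zeta)-a_0-s_0\zeta|\big)\,d\zeta\le C\mathfrak d.$$

*Proof.* Let $F=H*\varphi_\rho$, where $\varphi_\rho$ is a standard radial mollifier supported in $\mathbb D_\rho$. Integrating $H(\zeta+u)-H(\zeta)-S(\zeta)u$ against $\varphi_\rho(u)$ and against $\nabla\varphi_\rho(u)$ gives

$$\|F-H\|_{L^1(\mathbb D_1)}+\|\nabla F-S\iota\|_{L^1(\mathbb D_1)}\le C\mathfrak d.\tag{S.2}$$

It suffices to find $s_0$ with $\operatorname{Leb}(\{S\ne s_0\}\cap\mathbb D_{1/2})\le C\mathfrak d$, because (S.2) and the Poincaré inequality then provide $a_0$. We may assume that $\mathfrak d$ is below a small constant.

Put $F_0=F_1+\mathrm iF_2$ and $g=1_{\mathbb D_1}\bar\partial F_0$. By (S.2), $\|g\|_1+\|\partial F_0-S\|_{L^1(\mathbb D_1)}\le C\mathfrak d$. The function $\Phi=F_0-\mathcal Cg$ is holomorphic in the unit disc.

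We have $\|\mathcal Cg\|_{L^1(\mathbb D_1)}\le C\mathfrak d$ and $\|\nabla F_0\|_{L^1(\mathbb D_1)}\le C$. By the Poincaré inequality, $\Phi$ is within $C$ of a constant in $L^1(\mathbb D_1)$. Cauchy's estimates give $|\Phi''|\le C$ on $\mathbb D_{3/4}$. Moreover, by (S.1) and Markov's inequality,

$$\operatorname{Leb}\{\zeta\in\mathbb D_1:|\Phi'-S|>1/4\}\le C\mathfrak d.\tag{S.3}$$

Suppose $\Phi'$ were at distance at least $1/3$ from $\{-1,0,1\}$ at some point of $\mathbb D_{1/2}$. The set in (S.3) would then contain a disc of fixed radius, which is impossible for small $\mathfrak d$. By connectedness, a single $s_0$ satisfies $|\Phi'-s_0|<1/3$ throughout $\mathbb D_{1/2}$. Hence $S=s_0$ there, outside the set in (S.3). ∎

## S2. One resampling step

We first construct a law that is invariant under a two-parameter motion. Take a smooth simple closed plane curve containing a straight segment. For any $a>0$, after a dilation and a rigid motion, its arc length and normal coordinates embed $(\text{circle})\times[-a,a]$ in the plane. This embedding is the identity on $[-a,a]^2$.

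Apply such a map with $a=10$ to coordinates 1 and 3. Then apply another, with $a$ sufficiently large, to coordinates 2 and 3. Since $d\ge3$, this yields a smooth embedding

$$G:\mathbb T^2\times[-10,10]^{d-2}\to\mathbb R^d$$

that is the identity on $[-10,10]^d$. Here $\mathbb T^2$ is a flat rectangular torus. Let $K\ge1$ be a Lipschitz constant of $G$, and let $\nu$ be the image of the uniform law. The density of $\nu$ is bounded, and is constant on $[-10,10]^d$.

Fix $t$ and $\theta$, and write $f=f_t$. Choose the origin, the axes and the unit of length so that $B$ is centered at zero, $B$ contains the image of $G$, and $e=e_1$ in (A1). This only changes constants. By (A2), there is a constant $p\in(0,1/2]$ such that $g_t(\cdot\mid x)\ge p\nu$ for all $x$.

**Proposition 1.** *Let $X_1,\dots,X_n$ be independent with densities at most $2M$. Suppose $X_i\sim\nu$ for $i$ in a set $A$ with $|A|\ge pn/2$, and let $W_i\propto f(X_i)$. Let $Y=Y(X,U)$ be a uniformly chosen output of a differentiable resampler $R(X,W,U)$, with this choice included in $U$. Put $\Delta=\min_i|Y-X_i|$.*

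*There are constants $c_0,c>0$ such that the following holds for large $n$, with $\rho=c_0n^{-1/d}$. If $\operatorname{bias}_1(R)\le c\rho$ and $\mathbb P(\Delta>\rho)\le m$ with $m>0$, then*

$$\mathcal E:=\sum_{i\in A}\mathbb E\big[|\partial_iY|^2\,1\{Y\in B\}\big]\ge c/m.$$

*Here $\partial_i$ differentiates in $X_i$, including its effect on the weights.*

*Proof.* Assume $\mathcal E<\infty$, and put

$$\epsilon_1=\operatorname{bias}_1(R),\qquad\delta=2K\rho,\qquad\eta=\sqrt{m\mathcal E}+\epsilon_1/\rho+n\rho^d.$$

We show that $\eta$ exceeds a positive constant that is the same for all small $c_0$. The proposition follows by making the last two terms of $\eta$ small. We may assume $\delta<1/2$.

Let $I$ be the index of the particle nearest to $Y$, with ties broken by index. By (A1), $W_i\le C/n$. Testing (3.2) with truncations of the distance to the particles gives $\mathbb E\Delta\le\epsilon_1$.

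*Step 1: Clusters are rare.* A chain from $i$ is a sequence of distinct indices $i=i_0,\dots,i_k$, with $k\ge0$. Define

$$D_i=\max_{\text{chains from }i}\ \sum_{l=1}^k\big(6\delta-|X_{i_l}-X_{i_{l-1}}|\big)\ge0.$$

Summing over chains and integrating out one particle at a time, we get, for small $c_0$,

$$\mathbb ED_i/\delta\le\mathbb E(e^{D_i/\delta}-1)\le\sum_{k\ge1}\Big(2Mn\int e^{6-|x|/\delta}dx\Big)^k\le Cn\rho^d.$$

The function $\phi(y)=\max_i(D_i-|y-X_i|)_+$ is bounded and 1-Lipschitz. It satisfies $\phi(X_k)\le2D_k$. Indeed, if an optimal chain from $i$ avoids $k$, prefixing $k$ gives $D_i-|X_k-X_i|\le D_k$. If it contains $k$, it splits into two chains from $k$, so $D_i\le2D_k$. Since $D_I\le\phi(Y)+\Delta$, applying (3.2) conditionally on $X$ gives

$$\mathbb ED_I\le2\,\mathbb E\sum_kW_kD_k+2\epsilon_1\le C\rho\eta.\tag{S.4}$$

Next let $h_i=h_i(X)\in[-1,1]$, and consider the test function

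$$\sum_{i:D_i\le\delta}h_i\,(1-|y-X_i|/\delta)_+.$$

A particle with $D_i\le\delta$ is at distance at least $5\delta$ from all others. So this function is $\delta^{-1}$-Lipschitz, and its value at any $X_i$ differs from $h_i$ by at most $D_i/\delta$. Using (3.2) and (S.4),

$$\Big|\mathbb Eh_I-\mathbb E\sum_iW_ih_i\Big|\le C\eta.\tag{S.5}$$

*Step 2: Moving the particles.* Let $V_i$, $i\in A$, be independent fair signs, and let $V_i=0$ otherwise. For $\zeta\in\mathbb R^2$, set

$$X_i(\zeta)=G\{G^{-1}(X_i)+V_i\zeta\}\quad(i\in A),\qquad X_i(\zeta)=X_i\quad(i\notin A).$$

For each fixed $\zeta$, the triple $(X(\zeta),V,U)$ has the same law as $(X,V,U)$. Define $Y(\zeta)$, $\Delta(\zeta)$, $I(\zeta)$ and $D_i(\zeta)$ from $X(\zeta)$ and the seed $U$. Put

$$\bar Y(\zeta)=X_{I(\zeta)}(\zeta),\qquad S(\zeta)=V_{I(\zeta)}.$$

For $|u|\le\rho$, let

$$L=\int_0^1\Big|\frac d{da}Y(\zeta+au)\Big|\,1\{\Delta(\zeta+au)>\rho,\ Y(\zeta+au)\in B\}\,da,$$

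$$L'=L+\Delta(\zeta)+\Delta(\zeta+u),\qquad e(\zeta,u)=2L'+D_{I(\zeta)}(\zeta).$$

For fixed $a$, the derivative in $L$ equals $\sum_{i\in A}V_i\,\partial_iY\,u_i$ almost surely, where $u_i$ is a function of $X_i(\zeta+au)$ with $|u_i|\le K\rho$. The signs are independent of $(X(\zeta+au),U)$, so the cross terms vanish in the second moment. The Cauchy–Schwarz inequality gives $\mathbb EL\le K\rho\sqrt{m\mathcal E}$. With (S.4), we obtain

$$\mathbb E\,e(\zeta,u)\le C\rho\eta.\tag{S.6}$$

We claim that

$$|\bar Y(\zeta)|\le8,\ \ e(\zeta,u)\le1\quad\Longrightarrow\quad|\bar Y(\zeta+u)-\bar Y(\zeta)-S(\zeta)u|\le e(\zeta,u).\tag{S.7}$$

Write $x_k=X_k(\zeta)$, $i=I(\zeta)$ and $i'=I(\zeta+u)$. If $i'=i$, the left side of the conclusion is zero, because $G$ is injective and is the identity near $x_i$.

Otherwise, form a curve as follows. Go straight from $x_i$ to $Y(\zeta)$, follow $Y(\zeta+au)$, go straight to $X_{i'}(\zeta+u)$, and then straight to $x_{i'}$. Stop the curve if it reaches the sphere of radius 10, and call its endpoint $z$.

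Each particle moves by at most $K\rho$. Hence $\Delta(\zeta+au)>\rho$ whenever $Y(\zeta+au)$ is outside the closed balls of radius $\delta$ around the $x_k$. The length of the curve outside these balls is therefore at most $L'$.

Start with $i_0=i$. After the last visit to ball $i_{l-1}$, let $i_l$ be the next ball visited. This produces a chain $i_0,\dots,i_k$. With $d_l=|x_{i_l}-x_{i_{l-1}}|$, it satisfies

$$\sum_{l=1}^k(d_l-2\delta)_++(|z-x_{i_k}|-\delta)_+\le L'.$$

Now use the identity $d_l+2\delta=2(d_l-2\delta)+(6\delta-d_l)$. It gives $|z-x_i|\le e(\zeta,u)+\delta<2$. The curve is thus never stopped, and $z=x_{i'}$.

Truncate the chain at $i'$, or append $i'$ if it is absent. The new chain has at least one step, and still satisfies $\sum_l(d_l-2\delta)_+\le L'$. The same identity gives $|x_{i'}-x_i|+2\delta\le e(\zeta,u)$. Since $|\bar Y(\zeta+u)-x_{i'}|+|u|\le\delta$, this proves (S.7).

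Let $\zeta,\zeta'\in\mathbb D_1$ and $a+|\zeta-\zeta'|\le7$. Divide the segment between them into at most $C/\rho$ steps of length at most $\rho$. By (S.6), the corresponding errors sum to at most one, except with probability $C\eta$. Iterating (S.7) gives

$$\mathbb P\{|\bar Y(\zeta)|\le a,\ |\bar Y(\zeta')|>a+|\zeta-\zeta'|+1\}\le C\eta.\tag{S.8}$$

*Step 3: Rigidity.* Fix a Lipschitz map $\Pi:\mathbb R^d\to\mathbb R^d$ that is the identity for $|x|\le7$ and vanishes for $|x|\ge8$. Put $H=\Pi(\bar Y)$. For $|u|\le\rho$,

$$|H(\zeta+u)-H(\zeta)-S(\zeta)u|\le C\big[e(\zeta,u)+e(\zeta+u,-u)+\rho1\{|\bar Y(\zeta)|>5\}\big].$$

If either error exceeds one, this holds because $H$ is bounded. Otherwise, if $|\bar Y(\zeta)|\le5$, it follows from (S.7). In the remaining case, either both values of $H$ vanish, or (S.7) applies from one of the two endpoints.

Let $\Omega=\{|\bar Y(0)|\le3\}$. By (S.8), $\mathbb P\{\Omega,|\bar Y(\zeta)|>5\}\le C\eta$ for $\zeta\in\mathbb D_1$. The quantity $\mathfrak d$ of Lemma 1 therefore satisfies $\mathbb E[1_\Omega\mathfrak d]\le C\eta$.

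Now put $\psi(x)=(1-|x|)_+$ and

$$\Gamma(\zeta)=S(\zeta)\,\psi\{\bar Y(\zeta)-S(\zeta)\zeta\}.$$

With $s_0$ and $a_0$ from Lemma 1,

$$|\Gamma(\zeta)-s_0\psi(a_0)|\le2\cdot1\{S(\zeta)\ne s_0\}+|H(\zeta)-a_0-s_0\zeta|+2\cdot1\{|\bar Y(\zeta)|>5\}.$$

This controls $\Gamma$ on $\Omega$. For $\zeta\in\mathbb D_{1/2}$, the event $\Gamma(\zeta)\ne0$ implies $|\bar Y(\zeta)|\le3/2$. By (S.8), it occurs outside $\Omega$ with probability at most $C\eta$. Hence

$$\int_{\mathbb D_{1/2}}|\mathbb E\Gamma(\zeta)-\mathbb E\Gamma(-\zeta)|\,d\zeta\le C\eta.\tag{S.9}$$

*Step 4: The weights contradict rigidity.* Let $\psi_\zeta(x)=\{\psi(x-\zeta)-\psi(x+\zeta)\}/2$. The equality in law from Step 2 gives

$$\mathbb E\Gamma(\zeta)=\mathbb E[1\{I\in A\}\psi_\zeta(X_I)],$$

which is odd in $\zeta$.

By (A1), there is a fixed small disc around $e_1/4$ on which $f(x+\zeta)-f(x-\zeta)\ge\lambda/4$ for all $|x|\le1$. Take $\zeta$ in this disc and $i\in A$. Given the other particles, $W_i=w(X_i)$, where $w=f/(f+F)$ and $F=\sum_{k\ne i}f(X_k)\in[cn,Mn]$. Since $\nu$ has constant density near the origin,

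$$\mathbb E[W_i\psi_\zeta(X_i)\mid X_k,\,k\ne i]=\frac{\nu(0)}2\int\psi(x)\{w(x+\zeta)-w(x-\zeta)\}\,dx\ge\frac cn.$$

Summing over $A$ and using (S.5), we get $\mathbb E\Gamma(\zeta)\ge c-C\eta$ on the small disc. Together with oddness and (S.9), this gives $\eta\ge c$. ∎

## S3. Proofs of Theorem 1 and Corollary 1

Let $\rho$ be as in Proposition 1, and suppose $\operatorname{bias}_1(R)\le c\rho$. Suppose also that, for every input, a uniformly chosen output lies farther than $\rho$ from all particles with probability at most $m$. We show that if $m$ is below a small constant, then

$$\mathbb V(\partial_\theta\hat\ell)\ge(c/n)(c/m)^{T-1}.\tag{S.10}$$

Fix $t$, and let $\mathcal F$ be generated by all randomness preceding the noises $\xi_i^{(t)}$. Put $\beta_i=\lambda$ if $t=1$, and otherwise

$$\beta_i=\lambda\big(|\dot{\tilde X}_i^{(t-1)}|^2-M\big)_+1\{\tilde X_i^{(t-1)}\in B\}.$$

Let $E_t=n^{-1}\sum_i\mathbb E\beta_i$. Given $\mathcal F$ and $X=X^{(t)}$, the velocities $\dot X_i$ are independent. By (A3), $u^\top\dot X_i$ has conditional variance at least $\beta_i|u|^2$ when $X_i\in B$.

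Using auxiliary independent coins, place $i$ in a set $A$ with probability $p\nu(X_i)/g_t(X_i\mid\tilde X_i^{(t-1)})$. Given $\mathcal F$, the events $\{i\in A\}$ are independent with probability $p$. Given $\mathcal F$ and $A$, the particles are independent with densities at most $2M$, and those in $A$ have law $\nu$.

Let $Y_j(X,\theta,U)$ be the $j$th output. Then $\dot{\tilde X}_j^{(t)}=\sum_i\partial_iY_j\,\dot X_i+\partial_\theta Y_j$. Taking the variance given $(\mathcal F,X,A,U)$, we find

$$\frac1n\sum_j\mathbb E\big[|\dot{\tilde X}_j^{(t)}|^21\{\tilde X_j^{(t)}\in B\}\big]\ge\mathbb E\sum_{i\in A}\beta_i\mathcal E_i,$$

where

$$\mathcal E_i=\mathbb E\Big[\frac1n\sum_j|\partial_iY_j|^21\{Y_j\in B\}\,\Big|\,\mathcal F,A\Big].$$

By symmetry of $R$, the $\mathcal E_i$ with $i\in A$ are equal. By Proposition 1, each is at least $c/(mn)$ when $|A|\ge pn/2$. For large $n$, we have $\mathbb P(i\in A,\,|A|\ge pn/2\mid\mathcal F)\ge p/2$. Therefore

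$$E_{t+1}\ge\lambda(cE_t/m-M).$$

Since $E_1=\lambda$, induction gives $E_t\ge\lambda(c/m)^{t-1}$ for small $m$, with a smaller $c$ that does not depend on $t$.

Now take $t=T$. Given $\mathcal F$ and $X$, the gradient is a constant plus $\sum_i\nabla f_T(X_i)^\top\dot X_i/\sum_if_T(X_i)$. By (A1), its conditional variance is at least

$$\lambda^2(nM)^{-2}\sum_i\beta_i1\{X_i\in B\}.$$

The expectation of this is at least $cE_T/n$, which proves (S.10).

For Theorem 1, mollify a bounded 1-Lipschitz test function at scale $\sigma=\epsilon^{1/s}$. This gives

$$\operatorname{bias}_1\le2\sigma+C\sigma^{1-s}\epsilon\le C\epsilon^{1/s}.$$

Next mollify, at scale $\rho/4$, the indicator of being farther than $\rho/2$ from all particles. The resulting function is nonnegative, vanishes at the particles and equals one beyond distance $\rho$. Its derivatives up to order $s$ are at most $C\rho^{-s}$. We may thus take $m=C\epsilon\rho^{-s}$, and (S.10) gives (4.3).

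For Corollary 1, we have $\operatorname{bias}_1\le r\sqrt d$. The Gaussian tail bound allows $m=2^{d/2}\exp\{-\rho^2/(4r^2)\}$. If $r/\rho$ is small enough, then $c/m\ge\exp\{\rho^2/(8r^2)\}$, and (S.10) applies. ∎

## S4. Proof of Theorem 2

In this section, constants may depend on $T$. We write $C_d$ for exponents that depend only on $d$, and $Y$ for one output of Algorithm 2.

### S4.1 Regularity and bias

If $Q\ge2$, then $p_\sigma\equiv1$ and $b_\sigma\equiv0$. For every input we therefore have

$$p_\sigma\ge c,\qquad|b_\sigma|\le C,\qquad|\nabla p_\sigma|+|\nabla b_\sigma|\le C(1+h/\sigma^2).\tag{S.11}$$

The last bound has an integral over $[h,1]$ that is at most $C$. The flow preserves the cube, and the continuity equation shows that $Z_\sigma$ has density $p_\sigma$.

Both $Q$ and the flow are locally Lipschitz in $(x,w)$. For a fixed seed, $\omega_0$ is bounded uniformly over inputs, since some $\pi_i\ge1/n$. So only finitely many Poisson points can ever have $a_l>0$, and only where the corresponding $\pi_i$ is bounded away from zero. Also $\sum_la_l\ge1$. Hence $Y$ is locally Lipschitz. Symmetry is immediate.

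Given $Z$, the labels $I_l$ are i.i.d. with law $\pi$. They are independent of the times $\omega_l$, which form a unit-rate Poisson process. Thus $N=\#\{l\ge1:a_l>0\}$ is Poisson with mean $\tau\le1$, and is independent of $\omega_0$.

The pair $(Z,I_l)$ has density $q_i(z)$. It follows that $I_l\sim w$ and $\mathbb E|x_{I_l}-Z|\le C(h+\gamma)$. Consequently

$$\mathbb E|Y-x_{I_0}|\le\mathbb E\sum_{l=1}^N|x_{I_l}-x_{I_0}|\le C\tau(h+\gamma)\le\epsilon$$

for large $K_3$. This proves $\operatorname{bias}_1\le\epsilon$.

### S4.2 Derivatives of one step

Let the input depend on $\theta$, with all particles in the interior of the cube. Suppose that the input and $Q$ are differentiable at the value considered. In the filter this holds almost surely for almost every $\theta$. Put

$$v_i=1+|\dot x_i|+|\dot w_i|/w_i,\qquad\mathcal S^2=\sum_iw_iv_i^2.$$

**Lemma 2.** *For a regular input, $\mathbb E|\dot Y|^2\le C\Lambda\mathcal S^2$. For a regular input and any $\psi(x,\theta)$ with bounded $C^2$ norm,*

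$$\Big|\mathbb E\frac d{d\theta}\psi(Y,\theta)-\frac d{d\theta}\sum_iw_i\psi(x_i,\theta)\Big|\le C\epsilon\mathcal S.\tag{S.12}$$

*For every input, $\mathbb E|\dot Y|^2\le Cn^{C_d}\Lambda\mathcal S^2$.*

*Proof.* A nonnegative function with bounded Hessian satisfies $|\nabla\kappa|^2\le C\kappa$. With gradients taken in $(z,x)$, this gives

$$k_\sigma^2+|j_\sigma|^2+\sigma^2(|\nabla k_\sigma|^2+|\nabla j_\sigma|^2)\le C\sigma^{-d}1\{|z-x|\le C\sigma\}\,k_\sigma.\tag{S.13}$$

Suppose first that the input is regular. By (S.13) and the Cauchy–Schwarz inequality, at fixed $z$,

$$|\partial_\theta\hat p_\sigma|^2+|\partial_\theta\hat J_\sigma|^2\le C\sigma^{-2-d}p_\sigma\sum_iw_iv_i^21\{|z-x_i|\le C\sigma\}.$$

Since $|b_\sigma|\le C$, it follows that $\int|\partial_\theta b_\sigma|^2p_\sigma\le C\mathcal S^2/\sigma^2$. Grönwall's inequality and (S.11) give $|\dot Z|\le C\int_h^1|\partial_\theta b_\sigma(Z_\sigma)|\,d\sigma$. By Minkowski's inequality,

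$$\mathbb E|\dot Z|^2\le C\mathcal S^2(\log n)^2.$$

Let $F=\sum_{i:\pi_i>0}\dot\pi_i^2/\pi_i$, using total derivatives. A variance is at most a second moment, so by (S.13),

$$F\le\frac1{p_h(Z)}\sum_{i:q_i>0}\frac{\dot q_i^2}{q_i}\le\frac C{h^{d+2}p_h(Z)}\sum_iw_i(v_i^2+|\dot Z|^2)1\{|Z-x_i|\le Ch\}.$$

The sum $\sum_iw_i1\{|z-x_i|\le Ch\}$ is at most the integral of $p_h$ over a ball of radius $O(h)$ around $z$. By (S.11), this is at most $Ch^dp_h(z)$. Therefore $\mathbb EF\le Ch^{-2}\mathcal S^2(\log n)^2$.

Put $\bar a_l=a_l/\sum_ka_k$. For any input, almost surely,

$$\dot Y=\sum_{l=0}^N\bar a_l\dot x_{I_l}+\sum_{l=1}^N\frac{\dot a_l(x_{I_l}-Y)}{\sum_ka_k}.$$

Since $\dot\omega_l=-\omega_l\dot\pi_{I_l}/\pi_{I_l}$, we have for $1\le l\le N$

$$|\dot a_l|\le\frac{\omega_0+1}\tau\Big(\frac{|\dot\pi_{I_l}|}{\pi_{I_l}}+\frac{|\dot\pi_{I_0}|}{\pi_{I_0}}\Big)+\frac{|\dot\tau|}\tau.$$

Let $D$ be a deterministic bound on $|x_{I_l}-Y|$. Using $\mathbb EN^2\le2\tau$ and the independence of labels and times,

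$$\mathbb E|\dot Y|^2\le C\mathcal S^2+CD^2\{\tau^{-1}\mathbb EF+\dot\tau^2/\tau\}.\tag{S.14}$$

For a regular input, $D\le Ch$, $\dot\tau=0$ and $\tau^{-1}=K_3h/\epsilon$. This proves the first claim.

For (S.12), replace the input curve by its tangent line, which leaves $\dot Y$ unchanged. The first claim bounds the difference quotients in $L^2$, so differentiation and expectation commute. We must therefore differentiate

$$\mathbb E\Big[\psi\Big(\sum_l\bar a_lx_{I_l},\theta\Big)-\sum_l\bar a_l\psi(x_{I_l},\theta)\Big].$$

The law of $(N,\bar a)$ is locally constant in $\theta$. Given these variables, $(Z,I_0,\dots,I_N)$ has density $p_h(z)\prod_l\pi_{i_l}(z)$. At fixed $z$, the $\theta$-derivative of this density has $L^1$ norm at most

$$C(N+1)\sum_i\int|\partial_\theta q_i|\,dz\le C(N+1)\mathcal S/h.$$

The density and its derivative are supported where all $x_{i_l}$ lie within $Ch$ of $z$. There, Taylor's formula bounds the bracket by $Ch^2$. Its derivative at fixed labels and fixed $\bar a$ is at most $Ch\sum_lv_{i_l}$. Both vanish if $N=0$. The total derivative is thus at most

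$$Ch\mathcal S\,\mathbb E[(N+1)1\{N\ge1\}]\le Ch\tau\mathcal S\le C\epsilon\mathcal S.$$

Finally, consider an arbitrary input. The definition of $Q$ gives $|\dot Q|\le Ch^{-d-2}\mathcal S$. Also $\dot\gamma^2\le C\gamma\dot Q^2$, because $\chi'^2\le C\chi$. By (S.11), $|\partial_\theta b_\sigma|$ and $|\dot Z|$ are at most $Ch^{-C_d}\mathcal S$.

We have $q_i\ge w_i\gamma$ and $q_i\ge w_i(1-\gamma)k_h(Z,x_i)$. Together with (S.13), these give $F\le Ch^{-C_d}\mathcal S^2$. Moreover $|\dot\tau|/\tau\le|\dot\gamma|/h$, $\tau^{-1}\le C/\epsilon$ and $D\le\sqrt d$. Substituting in (S.14) and using $h\ge n^{-1/d}$ proves the last claim. ∎

### S4.3 The input is regular with high probability

Condition on the past $\mathcal F$ at time $t$, and put $\bar f=n^{-1}\sum_if_t(X_i)\in[\lambda,M]$. Then $\bar f\hat p_\sigma(z)$ and $\bar f\hat J_\sigma(z)$ are averages of independent terms.

Their means are convolutions of $\kappa_\sigma$ and of $\sigma^{-1}z\kappa_\sigma(z)$ with the mirror extension of $f_t\,n^{-1}\sum_ig_t(\cdot\mid\tilde X_i^{(t-1)})$. This extension is $C$-Lipschitz and at least $\lambda^2$. So the first mean is at least $\lambda^2$, and both means have gradients at most $C$.

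The summands of $\bar f\hat p_\sigma$, $\sigma\bar f\nabla\hat p_\sigma$ and $\sigma\bar f\nabla\hat J_\sigma$ have size and variance at most $C\sigma^{-d}$. By Bernstein's inequality, a deviation exceeding $(\lambda^2/4)(h/\sigma)^{d/2}$ has probability at most $C\exp(-cnh^d)=Cn^{-cK_1}$.

These functions are $Ch^{-d-2}$-Lipschitz in $(\sigma,z)$. A union bound over a grid of polynomial size makes the bound uniform, with twice the deviation. Since $d\ge2$, we have $\sigma^{-1}(h/\sigma)^{d/2}\le h/\sigma^2$. We can therefore choose $K_1$ and $K_2$ so that, for large $n$,

$$\mathbb P(Q\ge1\mid\mathcal F)\le n^{-C_d-1},\tag{S.15}$$

where $C_d$ is the exponent in Lemma 2.

### S4.4 Induction over time

Put $\mathcal S_t^2=1+n^{-1}\sum_i|\dot{\tilde X}_i^{(t-1)}|^2$, which is $\mathcal F$-measurable. Assumption B gives $\mathcal S\le C\mathcal S_t$ for the input at time $t$. By Lemma 2 and (S.15), $\mathbb E\mathcal S_{t+1}^2\le C\Lambda\,\mathbb E\mathcal S_t^2$. Hence $\mathbb E\mathcal S_t^2\le C\Lambda^{t-1}$.

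For $\phi(x,\theta)$ with bounded $C^2$ norm, let $\mu_t^n(\phi)=n^{-1}\sum_i\phi(X_i^{(t)},\theta)$. Let $\mu_t(\phi)$ be the exact predictive expectation. Put $\delta_1=1/n$ and $\delta_t=\Lambda^{t-2}(\Lambda/n+\epsilon^2)$ for $t\ge2$. We prove that

$$\mathbb E|\mu_t^n(\phi)-\mu_t(\phi)|^2\le C(n^{-1}+\epsilon^2),\qquad\mathbb E|\dot\mu_t^n(\phi)-\dot\mu_t(\phi)|^2\le C\delta_t.\tag{S.16}$$

At $t=1$, both quantities are averages of bounded i.i.d. variables with the correct means.

For the induction step, put $\psi(x,\theta)=\mathbb E\phi\{\Psi_{t+1}(x,\xi;\theta),\theta\}$. This function has bounded $C^2$ norm, and $\mu_{t+1}(\phi)=\mu_t(f_t\psi)/\mu_t(f_t)$.

Given everything before the resampling at time $t$, the pairs $(X_j^{(t+1)},\dot X_j^{(t+1)})$ are i.i.d. Thus $\mu_{t+1}^n(\phi)$ and its derivative differ from their conditional means by $C/n$ and $C\Lambda^t/n$, respectively, in mean square.

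The first conditional mean is within $C\epsilon$ of the ratio $\mu_t^n(f_t\psi)/\mu_t^n(f_t)$. On regular inputs, (S.12) places the second within $C\epsilon\mathcal S_t$ of the derivative of this ratio. That contributes $C\epsilon^2\Lambda^{t-1}$ in mean square. On the remaining inputs, Lemma 2 and (S.15) bound the contribution by $C\Lambda^t/n$.

The denominators of the empirical and exact ratios are at least $\lambda$, and the exact derivatives are bounded. By the quotient rule and the induction hypothesis, the two ratios differ by $C(n^{-1}+\epsilon^2)$ in mean square. Their derivatives differ by $C(\delta_t+n^{-1}+\epsilon^2)\le C\delta_{t+1}$. This proves (S.16).

Finally, $\hat\ell=\sum_t\log\mu_t^n(f_t)$ and $\ell=\sum_t\log\mu_t(f_t)$. Applying (S.16) with $\phi=f_t$ gives (5.4). ∎
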